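\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{condition}{Condition}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\renewcommand{\thelemma}{A\arabic{lemma}}
\numberwithin{equation}{section}
\def\E{\mathbb{E}}
\def\R{\mathbb{R}}
\def\Cov{\textup{Cov}}
\def\Var{\textup{Var}}
\def\cK{\mathcal{K}}
\def\cL{\mathcal{L}}
\def\cM{\mathcal{M}}
\def\cN{\mathcal{N}}

\title{Rerandomization in $2^K$ Factorial Experiments:\\ A Short Proof of the Asymptotic Theory}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Rerandomization discards treatment allocations with poor covariate balance. For $2^K$ factorial experiments, Li, Ding and Rubin proved that the factorial effect estimator then converges to the sum of a Gaussian vector and truncated Gaussian vectors, and that this limit is unimodal and more peaked than the limit under complete randomization. We give a short proof under the same conditions, for all three of their balance criteria at once. It assumes only textbook probability. In particular, it quotes no finite population central limit theorem, no result on peakedness or unimodality, and no correlation inequality. One further integration by parts shows that the limit becomes more peaked when any tier explains more covariance. This contains their monotonicity theorems, extends them from one family of ellipsoids to all symmetric convex sets, and removes their simultaneous diagonalization condition.
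\end{abstract}

\section{Introduction}

A completely randomized factorial experiment (CRFE) estimates many contrasts from one allocation, and that allocation may leave the covariates unbalanced for some of them. Rerandomization (Morgan and Rubin, 2012) redraws the allocation until it passes a balance test. Branson, Dasgupta and Rubin (2016) adapted it to factorial experiments, and Li, Ding and Rubin (2018) found its large-sample behavior with two treatment arms.

Li, Ding and Rubin (2020), henceforth LDR, developed the large-sample theory for $2^K$ arms. Their main theorem is the joint limiting distribution of the factorial effect estimators (Theorem 2, and Theorems 7 and A1 with tiers). Its companions state that the limit is central convex unimodal (Proposition 2), that it is more peaked than under the CRFE (Theorems 4, 9 and A3), and that its quantile regions shrink as the canonical correlations grow (Theorems 5, 10 and A4). All numbers refer to the arXiv version. The proofs use nineteen lemmas, eight of which are referred to other work. They also use the central limit theorem of Li and Ding (2017), which in turn relies on a vector limit theorem for rank statistics. Recent work continues to build on these results (e.g., Han and Deng, 2026). Peakedness can alternatively be deduced from the Gaussian correlation inequality (Harg\'e, 1999; Royen, 2014), as Zhao and Ding (2024) did for related designs, but that route invokes a deeper theorem than the one being proved.

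We prove all the results just listed directly. Like LDR, we take a Gaussian limit and condition on acceptance. The savings are in three places.

First, the limit theorem needs almost no matrix algebra. One identity for exchangeable vectors gives both the sampling covariances and the error in a coupling with independent assignments. Splitting the outcomes into fitted values and residuals then identifies the two components of the limit. This replaces the inversion of a Kronecker product and the factorization lemma in LDR.

Second, unimodality and peakedness are both read from the level sets of a single log-concave function. We therefore need no theorem saying that either property survives convolutions or linear maps.

Third, the six lemmas behind monotonicity are replaced by one derivative. Moving covariance from the Gaussian component to a truncated component changes the probability of a symmetric convex set at a rate given by the Hessian of the same kind of function at its maximum.

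Several ingredients are borrowed, although we prove each one. The coupling is due to H\'ajek (1960, 1961), and Wang and Li (2022) used his method for rerandomization with two arms. The two-arm form of the outcome decomposition appears in Li and Ding (2020, Proposition 1); see Zhao and Ding (2023) for related multi-arm theory. Lemma \ref{lem:lc} is a case of the theorems of Anderson (1955) and Pr\'ekopa (1973), with the standard level set proof (e.g., Brascamp and Lieb, 1976). Comparison along rays goes back to Khatri (1967) and \v{S}id\'ak (1967), and also underlies Lemma A13 of LDR. Lemma \ref{lem:stein} is an integration by parts in the manner of Stein (1981). The use of a second derivative at a maximum comes from Fefferman, Jodeit and Perlman (1972). Related inequalities for scaled Gaussian cross-covariances are in Das Gupta et al.\ (1972) and Das Gupta (1976). Our contribution is the shorter route through these ideas, together with the comparison in Theorem \ref{thm:mono}.

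Section \ref{sec:notation} fixes the setting, and Section \ref{sec:crfe} treats the CRFE. Section \ref{sec:rerand} states the main theorem and its unimodality and peakedness properties. Section \ref{sec:mono} adds monotonicity, and Section \ref{sec:ext} comments on scope. The proofs are in the Supplementary Material that follows the references.

\section{Notation for a $2^K$ factorial experiment}\label{sec:notation}

\subsection{Potential outcomes and factorial effects}

There are $n$ units, $Q=2^K$ treatment combinations and $F=Q-1$ factorial effects. The effects have generating vectors $g_1,\ldots,g_F\in\{-1,+1\}^Q$, which together with the vector of ones $1_Q$ form an orthogonal basis of $\R^Q$. Put $b_q=2^{-(K-1)}(g_{1q},\ldots,g_{Fq})'$; unlike LDR, we include the scale factor in $b_q$. Unit $i$ has fixed potential outcomes $Y_i(1),\ldots,Y_i(Q)$ and effect vector $\tau_i=\sum_q b_qY_i(q)$. Their population means are $\bar Y(q)$ and $\tau$.

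Unit $i$ also has a fixed covariate vector $x_i\in\R^L$. Because $\sum_qb_q=0$, we lose nothing by assuming $\sum_ix_i=0$. We write $S_{qk}$, $S_{q,x}$, $S_{xx}$ and $S_{\tau\tau}$ for the finite population covariances, with divisor $n-1$, of the pairs $(Y(q),Y(k))$, $(Y(q),x)$, $(x,x)$ and of the individual effects.

\subsection{Treatment assignment and covariate imbalance}

The CRFE draws $(Z_1,\ldots,Z_n)$ uniformly among the allocations that place $n_q$ units in group $q$ for every $q$. Let $r_q=n_q/n$, and let $\hat Y(q)$ and $\hat x(q)$ be the means of $Y_i(q)$ and $x_i$ over $\{i:Z_i=q\}$. The estimator and the covariate imbalance are
\[
\hat\tau=\sum_{q=1}^Q b_q\hat Y(q),\qquad \hat\tau_x=\sum_{q=1}^Q b_q\otimes\hat x(q).
\]
Moments of such statistics always refer to the CRFE.

\subsection{Further conventions}

The symbol $\Rightarrow$ denotes weak convergence, and all sets are Borel. For symmetric matrices, $A\le B$ means that $B-A$ is positive semi-definite. If $W\ge0$ has rank at most $m$, then $(W)^{1/2}_m$ denotes any matrix $A$ with $m$ columns and $AA'=W$. The truncated Gaussian vector $\zeta_{m,a}$ is an $\cN(0,I_m)$ vector conditioned to have squared length at most $a>0$.

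\section{Completely randomized factorial experiments}\label{sec:crfe}

\subsection{Asymptotic sampling distribution under the CRFE}

Our only assumption on the sequence of populations is Condition 1 of LDR.

\begin{condition}\label{cond}
As $n\to\infty$, (i) every $r_q$ tends to a positive number; (ii) all $S_{qk}$, all $S_{q,x}$ and $S_{xx}$ converge, with $S_{xx}$ and its limit nonsingular; (iii) $\max_{i,q}|Y_i(q)-\bar Y(q)|^2$ and $\max_i\|x_i\|^2$ are $o(n)$.
\end{condition}

Call $u=(u_1,\ldots,u_n)$ a \emph{centered array} if $u_i\in\R^Q$ and $\sum_iu_i=0$. Each linear combination of the coordinates of $\sqrt n(\hat\tau-\tau)$ and $\sqrt n\hat\tau_x$ has the form
\[
T(u)=\sqrt n\sum_{q=1}^Q\frac1{n_q}\sum_{i:Z_i=q}u_{iq}
\]
for a centered array $u$. Let $\Sigma=\textup{diag}(r_1^{-1},\ldots,r_Q^{-1})-1_Q1_Q'$.

\begin{proposition}\label{prop:clt}
For centered arrays $u$ and $\tilde u$, we have $\E T(u)=0$ and
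\begin{equation}\label{eq:cov}
\Cov\{T(u),T(\tilde u)\}=\frac1{n-1}\sum_{i=1}^nu_i'\Sigma\tilde u_i .
\end{equation}
If Condition \ref{cond}(i) holds, $\sum_i\|u_i\|^2=O(n)$, $\max_i\|u_i\|^2=o(n)$ and $\Var\{T(u)\}\to\sigma^2\ge0$, then $T(u)\Rightarrow\cN(0,\sigma^2)$.
\end{proposition}

Proposition \ref{prop:clt} is known (Li and Ding, 2017); Appendix \ref{app:crfe} gives a short direct proof. Taking $u_{iq}=t'b_q\{Y_i(q)-\bar Y(q)\}$ with $t\in\R^F$ in \eqref{eq:cov}, and treating the covariates likewise, yields
\begin{equation}\label{eq:V}
V_{\tau\tau}\equiv\Cov(\hat\tau)=\sum_q\frac{b_qb_q'}{n_q}S_{qq}-\frac{S_{\tau\tau}}n,
\qquad
V_{xx}\equiv\Cov(\hat\tau_x)=\Big(\sum_q\frac{b_qb_q'}{n_q}\Big)\otimes S_{xx}.
\end{equation}
Under Condition \ref{cond}, $nV_{xx}$ has a nonsingular limit, $V=\lim nV_{\tau\tau}$ exists, and $\sqrt n(\hat\tau-\tau)\Rightarrow\cN(0,V)$.

\subsection{Linear projections}

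Define the fitted values $Y_i^\parallel(q)=\bar Y(q)+S_{q,x}S_{xx}^{-1}x_i$ and the residuals $Y_i^\perp(q)=Y_i(q)-Y_i^\parallel(q)$. Let $V_{\tau\tau}^\parallel$ and $V_{\tau\tau}^\perp$ be the first formula in \eqref{eq:V} evaluated at these two sets of outcomes. With $\hat Y^\perp(q)$ the mean residual in group $q$,
\[
\hat\tau-\tau=\hat\tau^\perp+\hat\tau^\parallel,\qquad
\hat\tau^\perp=\sum_qb_q\hat Y^\perp(q),\qquad
\hat\tau^\parallel=\sum_qb_qS_{q,x}S_{xx}^{-1}\hat x(q).
\]

\begin{proposition}\label{prop:proj}
The vector $\hat\tau^\parallel$ is a nonrandom linear function of $\hat\tau_x$, and $\hat\tau^\perp$ is uncorrelated with $\hat\tau_x$. Their covariances are $V_{\tau\tau}^\parallel$ and $V_{\tau\tau}^\perp$, respectively.
\end{proposition}

Proposition \ref{prop:proj} is Theorem 1 of LDR. It holds because a full set of contrasts and the grand mean determine all the group means. The proof, in Appendix \ref{app:crfe}, does not compute the projection coefficient.

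\section{Rerandomization using Mahalanobis distances}\label{sec:rerand}

\subsection{Balance criteria with and without tiers}

Let $H$ be a nonrandom $LF\times LF$ matrix, convergent as $n\to\infty$, such that $D=\sqrt nH\hat\tau_x$ has identity covariance. Split $D$ into blocks $D_1,\ldots,D_J$ of fixed lengths $m_1,\ldots,m_J$, and fix positive thresholds $a_1,\ldots,a_J$. Rerandomization is the CRFE conditioned on
\[
\cM=\{\|D_j\|^2\le a_j\text{ for all }1\le j\le J\}.
\]
The design ReFM of LDR accepts when $\hat\tau_x'V_{xx}^{-1}\hat\tau_x\le a$. It is the case $J=1$ and $H=(nV_{xx})^{-1/2}$. Their tiered designs $\text{ReFMT}_\text{F}$ and $\text{ReFMT}_\text{CF}$ transform $\hat\tau_x$ into uncorrelated blocks by Gram--Schmidt orthogonalization and bound the Mahalanobis distance of each block. For these designs, $D_j$ is the $j$th block after standardization. In all three cases $H$ is a continuous function of $(r_1,\ldots,r_Q,S_{xx})$, so it converges under Condition \ref{cond}.

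\subsection{Asymptotic sampling distribution of $\hat\tau$}

By \eqref{eq:cov} and Condition \ref{cond}, the limits
\[
V^\perp=\lim nV^\perp_{\tau\tau},\qquad A_j=\lim\Cov(\sqrt n\hat\tau,D_j)
\]
exist. The matrix $W_j=A_jA_j'$ is the limiting covariance explained by tier $j$. Proposition \ref{prop:proj} gives $\sum_jW_j=\lim nV^\parallel_{\tau\tau}=V-V^\perp$.

\begin{theorem}\label{thm:limit}
Under Condition \ref{cond},
\begin{equation}\label{eq:limit}
\sqrt n(\hat\tau-\tau)\mid\cM\ \Rightarrow\ \phi\equiv(V^\perp)^{1/2}\varepsilon+\sum_{j=1}^J(W_j)^{1/2}_{m_j}\zeta_j ,
\end{equation}
where $\varepsilon\sim\cN(0,I_F)$ and the $\zeta_j\sim\zeta_{m_j,a_j}$ are mutually independent. The law of $\phi$ is the same for every choice of the square roots. In particular, the limit under ReFM is
\[
(\lim nV_{\tau\tau}^\perp)^{1/2}\varepsilon+(\lim nV_{\tau\tau}^\parallel)^{1/2}_{LF}\,\zeta_{LF,a}.
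\]
\end{theorem}

Theorem \ref{thm:limit} comprises Theorems 2, 7 and A1 of LDR, and is proved in Appendix \ref{app:limit}. The group sizes may differ, the effects need not be additive, and any of $V$, $V^\perp$ and the $W_j$ may be singular.

\subsection{Unimodality and peakedness}

We use the same two notions as LDR. They are due to Dharmadhikari and Jogdeo (1976) and Sherman (1955), respectively.

\begin{definition}
A law is central convex unimodal if it belongs to the weak closure of the finite mixtures of uniform laws on symmetric compact convex sets with nonempty interior.
\end{definition}

\begin{definition}
For symmetric random vectors or their laws, $\phi$ is more peaked than $\psi$, written $\phi\succ\psi$, if $P(\phi\in\cK)\ge P(\psi\in\cK)$ whenever $\cK$ is convex and $\cK=-\cK$.
\end{definition}

\begin{theorem}\label{thm:peak}
The limit $\phi$ in \eqref{eq:limit} is central convex unimodal, and it is more peaked than the limit $\cN(0,V)$ under the CRFE.
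\end{theorem}

Theorem \ref{thm:peak} gives Proposition 2 and Theorems 4, 9 and A3 of LDR. Peakedness holds because truncation moves a Gaussian vector toward the origin along its own ray. Appendix \ref{app:peak} has the proof.

\section{Dependence on the explained covariances}\label{sec:mono}

The results of this section are not needed for Theorems \ref{thm:limit} and \ref{thm:peak}. Keep the $m_j$ and $a_j$ fixed. In any dimension $d$, take positive semi-definite matrices $V,W_1,\ldots,W_J$ with $\sum_jW_j\le V$ and $\textup{rank}(W_j)\le m_j$. Let $\cL(V;W_1,\ldots,W_J)$ be the law in \eqref{eq:limit} with $V^\perp=V-\sum_jW_j$. Put $v_{m,a}=P(\chi^2_{m+2}\le a)/P(\chi^2_m\le a)$.

\begin{theorem}\label{thm:mono}
The law $\cL(V;W_1,\ldots,W_J)$ has covariance $V-\sum_j(1-v_{m_j,a_j})W_j$. If $0\le\tilde W_j\le W_j$ for all $j$, then
\[
\cL(V;W_1,\ldots,W_J)\succ\cL(V;\tilde W_1,\ldots,\tilde W_J).
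\]
\end{theorem}

The covariance formula is that of Theorems 3, 8 and A2 of LDR. The comparison has the following consequence for quantile regions.

\begin{corollary}\label{cor}
Let $V$ be nonsingular and $\alpha\in(0,1)$. The $1-\alpha$ quantile of $\phi'V^{-1}\phi$ depends on the population only through the matrices $R_j=V^{-1/2}W_jV^{-1/2}$, and is nonincreasing in each of them in the order $\le$. If one orthogonal matrix diagonalizes all the $R_j$, as always happens when $J=1$, the quantile is a nonincreasing function of the resulting diagonal entries.
\end{corollary}

Those entries are the squared canonical correlations between $\hat\tau$ and the tiers in the limit, so the last statement is Theorems 5, 10 and A4 of LDR. Theorem \ref{thm:mono} and Corollary \ref{cor} are proved in Appendix \ref{app:mono}.

\section{Extensions}\label{sec:ext}

The proofs use only that $g_1,\ldots,g_F$ form a basis of the contrasts in $\R^Q$. They therefore apply to any fixed number of arms, including factors with more than two levels. LDR also construct conservative covariance estimators and confidence sets from the limit \eqref{eq:limit}. We have not revisited that application.

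\section*{References}
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt\parsep=1pt}\small
\item Anderson, T. W. (1955). The integral of a symmetric unimodal function over a symmetric convex set and some probability inequalities. \emph{Proc. Amer. Math. Soc.} 6, 170--176.
\item Branson, Z., Dasgupta, T. and Rubin, D. B. (2016). Improving covariate balance in $2^K$ factorial designs via rerandomization with an application to a New York City Department of Education high school study. \emph{Ann. Appl. Stat.} 10, 1958--1976.
\item Brascamp, H. J. and Lieb, E. H. (1976). On extensions of the Brunn--Minkowski and Pr\'ekopa--Leindler theorems, including inequalities for log concave functions, and with an application to the diffusion equation. \emph{J. Funct. Anal.} 22, 366--389.
\item Das Gupta, S. (1976). On a probability inequality for multivariate normal distribution. \emph{Aplikace Matematiky} 21, 1--4.
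\item Das Gupta, S., Eaton, M. L., Olkin, I., Perlman, M., Savage, L. J. and Sobel, M. (1972). Inequalities on the probability content of convex regions for elliptically contoured distributions. \emph{Proc. Sixth Berkeley Symp. Math. Statist. Probab.} 2, 241--265.
\item Dharmadhikari, S. W. and Jogdeo, K. (1976). Multivariate unimodality. \emph{Ann. Statist.} 4, 607--613.
\item Fefferman, C., Jodeit, M. and Perlman, M. D. (1972). A spherical surface measure inequality for convex sets. \emph{Proc. Amer. Math. Soc.} 33, 114--119.
\item H\'ajek, J. (1960). Limiting distributions in simple random sampling from a finite population. \emph{Publ. Math. Inst. Hungar. Acad. Sci.} 5, 361--374.
\item H\'ajek, J. (1961). Some extensions of the Wald--Wolfowitz--Noether theorem. \emph{Ann. Math. Statist.} 32, 506--523.
\item Han, T. and Deng, K. (2026). Data-adaptive rerandomization for $2^K$ factorial designs. arXiv:2609.02078.
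\item Harg\'e, G. (1999). A particular case of correlation inequality for the Gaussian measure. \emph{Ann. Probab.} 27, 1939--1951.
\item Khatri, C. G. (1967). On certain inequalities for normal distributions and their applications to simultaneous confidence bounds. \emph{Ann. Math. Statist.} 38, 1853--1867.
\item Li, X. and Ding, P. (2017). General forms of finite population central limit theorems with applications to causal inference. \emph{J. Amer. Statist. Assoc.} 112, 1759--1769.
\item Li, X. and Ding, P. (2020). Rerandomization and regression adjustment. \emph{J. R. Stat. Soc. Ser. B} 82, 241--268.
\item Li, X., Ding, P. and Rubin, D. B. (2018). Asymptotic theory of rerandomization in treatment-control experiments. \emph{Proc. Natl. Acad. Sci. USA} 115, 9157--9162.
\item Li, X., Ding, P. and Rubin, D. B. (2020). Rerandomization in $2^K$ factorial experiments. \emph{Ann. Statist.} 48, 43--63. arXiv:1812.10911.
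\item Morgan, K. L. and Rubin, D. B. (2012). Rerandomization to improve covariate balance in experiments. \emph{Ann. Statist.} 40, 1263--1282.
\item Pr\'ekopa, A. (1973). On logarithmic concave measures and functions. \emph{Acta Sci. Math. (Szeged)} 34, 335--343.
\item Royen, T. (2014). A simple proof of the Gaussian correlation conjecture extended to some multivariate gamma distributions. \emph{Far East J. Theor. Stat.} 48, 139--145.
\item \v{S}id\'ak, Z. (1967). Rectangular confidence regions for the means of multivariate normal distributions. \emph{J. Amer. Statist. Assoc.} 62, 626--633.
\item Stein, C. M. (1981). Estimation of the mean of a multivariate normal distribution. \emph{Ann. Statist.} 9, 1135--1151.
\item Wang, Y. and Li, X. (2022). Rerandomization with diminishing covariate imbalance and diverging number of covariates. \emph{Ann. Statist.} 50, 3439--3465.
\item Zhao, A. and Ding, P. (2023). Covariate adjustment in multiarmed, possibly factorial experiments. \emph{J. R. Stat. Soc. Ser. B} 85, 1--23.
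\item Zhao, A. and Ding, P. (2024). No star is good news: A unified look at rerandomization based on $p$-values from covariate balance tests. \emph{J. Econometrics} 241, 105724.
\end{list}

\bigskip
\begin{center}\Large\bf Supplementary Material\end{center}
\setcounter{section}{0}
\renewcommand{\thesection}{A\arabic{section}}

Appendices \ref{app:crfe} and \ref{app:limit} contain the whole proof of the limit theorem. Appendix \ref{app:peak} establishes unimodality and peakedness, and Appendix \ref{app:mono} establishes monotonicity.

\section{Sampling properties under the CRFE}\label{app:crfe}

\begin{proof}[Proof of Proposition \ref{prop:clt}]
Let $w_1,\ldots,w_n$ be bounded exchangeable random vectors in $\R^Q$. Since $\sum_{k\ne i}\tilde u_k=-\tilde u_i$,
\begin{equation}\label{eq:exch}
\E\Big\{\Big(\sum_iu_i'w_i\Big)\Big(\sum_k\tilde u_k'w_k\Big)\Big\}=\sum_iu_i'\,\E(w_1w_1'-w_1w_2')\,\tilde u_i .
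\end{equation}
Let $\xi_i$ have coordinates $1\{Z_i=q\}/r_q-1$, so that $T(u)=n^{-1/2}\sum_iu_i'\xi_i$. The $\xi_i$ are exchangeable with mean zero and covariance $\Sigma$. They sum to zero, so $\E(\xi_1\xi_2')=-\Sigma/(n-1)$. Thus \eqref{eq:exch} with $w_i=\xi_i$ gives \eqref{eq:cov}.

For the limit, cut $(0,1]$ into consecutive right-closed intervals of lengths $r_1,\ldots,r_Q$. Let $U_1,U_2,\ldots$ be independent and uniform on $(0,1)$, and let $\rho_i$ be the rank of $U_i$ among the first $n$. Take $Z_i$ and $Z_i^*$ to be the indices of the intervals containing $\rho_i/n$ and $U_i$. Then $Z$ is a CRFE, while the $Z_i^*$ are independent. Define $\xi_i^*$ from $Z_i^*$ as above, and put $T^*=n^{-1/2}\sum_iu_i'\xi_i^*$. Its summands are independent, centered and uniformly $o(1)$, and its variance is $n^{-1}\sum_iu_i'\Sigma u_i\to\sigma^2$. Lindeberg's theorem gives $T^*\Rightarrow\cN(0,\sigma^2)$.

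Almost surely, $\rho_1/n\to U_1$ by the law of large numbers, and $U_1$ differs from the limits of the endpoints. Hence $P(Z_1\ne Z_1^*)\to0$. The vectors $w_i=\xi_i-\xi_i^*$ are exchangeable and uniformly bounded, so a second use of \eqref{eq:exch} gives
\[
\E\{T(u)-T^*\}^2\le2\,\E\|w_1\|^2\cdot n^{-1}\sum_i\|u_i\|^2\to0. \qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:proj}]
The linear map $(y_1,\ldots,y_Q)\mapsto\sum_qb_q\otimes y_q$ vanishes only when $y_1=\cdots=y_Q$. It is therefore injective on the subspace $\sum_qr_qy_q=0$, which contains $(\hat x(1),\ldots,\hat x(Q))$. So each $\hat x(q)$, and hence $\hat\tau^\parallel$, is a linear function of $\hat\tau_x$. By \eqref{eq:cov}, each entry of $\Cov(\hat\tau^\perp,\hat\tau_x)$ is a linear combination of the sums $\sum_iY_i^\perp(q)x_{il}$, which vanish by the normal equations. The two covariances are \eqref{eq:V} applied to $Y^\parallel$ and $Y^\perp$.
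\end{proof}

\section{Asymptotic sampling distribution under rerandomization}\label{app:limit}

\begin{proof}[Proof of Theorem \ref{thm:limit}]
By Proposition \ref{prop:proj}, there are nonrandom matrices $A_{j,n}$ with
\begin{equation}\label{eq:exact}
\sqrt n(\hat\tau-\tau)=\sqrt n\hat\tau^\perp+\sum_jA_{j,n}D_j .
\end{equation}
Taking covariances with $D_j$ shows that $A_{j,n}=\Cov(\sqrt n\hat\tau,D_j)\to A_j$.

Because $H$ and the coefficients $S_{q,x}S_{xx}^{-1}$ converge, Condition \ref{cond} makes Proposition \ref{prop:clt} applicable to every linear combination of $\sqrt n\hat\tau^\perp$ and $D$. These two vectors are uncorrelated. By the Cram\'er--Wold device,
\[
(\sqrt n\hat\tau^\perp,D_1,\ldots,D_J)\Rightarrow((V^\perp)^{1/2}\varepsilon,D_1^*,\ldots,D_J^*),
\]
where $\varepsilon,D_1^*,\ldots,D_J^*$ are independent standard Gaussian vectors. The acceptance region for $D$ is a fixed product of balls, with positive Gaussian measure and null boundary. For bounded continuous $f$, the numerator and denominator of $\E\{f(\sqrt n\hat\tau^\perp,D)1_\cM\}/P(\cM)$ thus converge to their Gaussian counterparts. So the displayed convergence holds given $\cM$, with each $D_j^*$ replaced by an independent $\zeta_j$. Slutsky's theorem and \eqref{eq:exact} give \eqref{eq:limit} with the square roots $A_j$.

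Finally, let $\eta_j$ be the first coordinate of $\zeta_j$, and put $\varphi_j(y)=\E\cos(\sqrt y\,\eta_j)$. By rotation invariance, $t'A\zeta_j$ has the law of $(t'AA't)^{1/2}\eta_j$ for any matrix $A$ with $m_j$ columns. Hence, for every choice of square roots,
\begin{equation}\label{eq:cf}
\E e^{\mathrm it'\phi}=e^{-t'V^\perp t/2}\prod_j\varphi_j(t'W_jt).
\end{equation}
This determines the law of $\phi$.
\end{proof}

LDR write the right side of \eqref{eq:limit} with the matrices at sample size $n$. The two formulations agree because \eqref{eq:cf} is continuous in $V^\perp$ and the $W_j$.

\section{Unimodality and peakedness of the limit}\label{app:peak}

\begin{lemma}\label{lem:lc}
Let $\psi$ be a linear function of finitely many independent vectors, each standard Gaussian, truncated Gaussian, or uniform on a ball centered at zero. For a symmetric convex set $\cK$, the function $h(x)=P(\psi+x\in\cK)$ is even and log-concave. Consequently, each set $\{h>s\}$ is symmetric and convex, and $h(\lambda x)\ge h(x)$ for $0\le\lambda\le1$.
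\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:lc}]
Evenness follows from symmetry. Write $h(x)=\int1\{Bz+x\in\cK\}p(z)\,dz$, where $p$ is the joint density of the independent vectors. The integrand is log-concave in $(x,z)$ and bounded by a multiple of $e^{-\|z\|^2/2}$. We integrate out one coordinate of $z$ at a time, which preserves a bound of this form. It remains to check that one step preserves log-concavity.

Let $f(y,z)$ be log-concave, bounded, and integrable in the scalar $z$. Fix $y_0,y_1$ and put $f_\lambda(z)=f((1-\lambda)y_0+\lambda y_1,z)$. We may assume that $c_0=\sup f_0$ and $c_1=\sup f_1$ are positive. For $\lambda,s\in(0,1)$ and $c=c_0^{1-\lambda}c_1^\lambda$,
\[
\{f_\lambda>cs\}\supset(1-\lambda)\{f_0>c_0s\}+\lambda\{f_1>c_1s\}.
\]
The sets on the right are nonempty intervals, so their lengths add. Integrating the lengths over $s\in(0,1)$ and comparing arithmetic and geometric means, we get
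\[
\frac1c\int f_\lambda\ \ge\ \frac{1-\lambda}{c_0}\int f_0+\frac\lambda{c_1}\int f_1\ \ge\ \frac1c\Big(\int f_0\Big)^{1-\lambda}\Big(\int f_1\Big)^\lambda. \qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:peak}]
First, consider peakedness. Let $G$ be the distribution function of $\chi_{m_j}$. Take independent $U$ and $\theta$, uniform on $(0,1)$ and on the unit sphere of $\R^{m_j}$. We can realize
\[
D_j^*=G^{-1}(U)\,\theta,\qquad \zeta_j=G^{-1}\{G(\sqrt{a_j})U\}\,\theta,
\]
so that $\zeta_j=\lambda D_j^*$ for a random $\lambda\in[0,1]$. Let $\psi$ be the sum of the terms of $\phi$ other than $A_j\zeta_j$, taken independent of $(U,\theta)$. By Lemma \ref{lem:lc},
\[
P(\psi+A_j\zeta_j\in\cK)=\E h(\lambda A_jD_j^*)\ge\E h(A_jD_j^*)=P(\psi+A_jD_j^*\in\cK).
\]
Making this replacement for $j=1,\ldots,J$ in turn ends at $\cN(0,V)$.

Second, consider unimodality. Apply Lemma \ref{lem:lc} with $\psi=\phi$ and $\cK$ the centered ball of radius $\delta$. Then $h$ is proportional to the density of $\phi$ plus an independent uniform point of $\cK$. By dominated convergence, $h$ is the $L^1$ limit of $N^{-1}\sum_{k=1}^N1\{h>k/N\}$. Each set in this sum is symmetric, convex and of finite volume. It is therefore null, or equal up to a null set to a symmetric compact convex set with nonempty interior. So the law with density proportional to $h$ is central convex unimodal. Letting $\delta\to0$ gives the same for $\phi$.
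\end{proof}

\section{Monotonicity in the explained covariances}\label{app:mono}

\begin{lemma}\label{lem:stein}
Let $\eta$ and $\eta^\circ$ be the first coordinates of $\zeta_{m,a}$ and of a uniform point of $\mathcal B=\{z\in\R^m:\|z\|^2\le a\}$. Put $\varphi(y)=\E\cos(\sqrt y\,\eta)$ and $\varphi^\circ(y)=\E\cos(\sqrt y\,\eta^\circ)$. There is a constant $\kappa>0$ such that
\[
\varphi(y)+2\frac{d\varphi}{dy}(y)=\kappa\varphi^\circ(y)\qquad(y\ge0).
\]
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:stein}]
Both functions are everywhere convergent power series in $y$, so we may take $y>0$. Let $p$ be the density of $\zeta_{m,a}$ on $\mathcal B$, and let $p_0>0$ be its constant value on the boundary. The function $p-p_0$ vanishes on the boundary and has derivative $-z_1p$ in $z_1$. Integration by parts in $z_1$ gives
\[
2\frac{d\varphi}{dy}(y)=-\int_{\mathcal B}z_1p(z)\frac{\sin(\sqrt y\,z_1)}{\sqrt y}\,dz
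=-\int_{\mathcal B}\{p(z)-p_0\}\cos(\sqrt y\,z_1)\,dz .
\]
This is the claim with $\kappa=p_0\,\textup{vol}(\mathcal B)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:mono}]
Rotation invariance gives $\Cov(\zeta_{m,a})=m^{-1}\E(\chi^2_m\mid\chi^2_m\le a)I_m$. This equals $v_{m,a}I_m$, because multiplying the $\chi_m^2$ density by $y/m$ gives the $\chi^2_{m+2}$ density. The covariance formula follows.

For the comparison, it suffices to change one matrix, say the first. Let $\Delta=W_1-\tilde W_1\ge0$. For $0\le s\le1$, let
\[
\phi_s\sim\cL(V;\tilde W_1+s\Delta,W_2,\ldots,W_J),
\]
which is well defined because $0\le\tilde W_1+s\Delta\le W_1$. Obtain $\psi_s$ from $\phi_s$ by replacing $\zeta_1$ with a uniform point of the ball that supports it. By \eqref{eq:cf} and Lemma \ref{lem:stein}, the characteristic functions $\Phi_s$ of $\phi_s$ and $\Psi_s$ of $\psi_s$ satisfy
\[
\frac{\partial}{\partial s}\Phi_s(t)=\frac\kappa2(t'\Delta t)\Psi_s(t).
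\]

First, suppose that $V-\sum_jW_j$ is positive definite and that the symmetric convex set $\cK$ is compact. Then $\Phi_s$ and $\Psi_s$ have Gaussian decay uniformly in $s$, and $k(t)=(2\pi)^{-d}\int_\cK e^{-\mathrm it'y}\,dy$ is bounded. Fourier inversion gives
\[
P(\phi_s\in\cK)=\int k(t)\Phi_s(t)\,dt,\qquad
h_s(x)\equiv P(\psi_s+x\in\cK)=\int k(t)e^{\mathrm it'x}\Psi_s(t)\,dt,
\]
and we may differentiate under both integrals. Therefore
\[
\frac d{ds}P(\phi_s\in\cK)=-\frac\kappa2\,\textup{tr}\{\Delta\,\nabla^2h_s(0)\}.
\]
By Lemma \ref{lem:lc}, $h_s$ is largest at zero, so its Hessian $\nabla^2h_s(0)$ is negative semi-definite. The derivative is thus nonnegative, and $P(\phi_1\in\cK)\ge P(\phi_0\in\cK)$.

Second, remove the two restrictions. For compact $\cK$, apply the inequality with $V+\delta^4I_d$ in place of $V$ and the closed $\delta$-neighborhood $\cK_\delta$ in place of $\cK$. This adds $\delta^2\varepsilon^*$ to both vectors, with $\varepsilon^*$ an independent standard Gaussian vector. As $\delta\to0$, $1\{\phi_s+\delta^2\varepsilon^*\in\cK_\delta\}\to1\{\phi_s\in\cK\}$ pointwise, so the inequality holds without positive definiteness. For general symmetric convex $\cK$ and compact $C\subset\cK$, the convex hull of $C\cup(-C)$ is compact, symmetric and contained in $\cK$. Hence $P(\phi_0\in C)\le P(\phi_1\in\cK)$, and the supremum over $C$ completes the proof.
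\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
For any orthogonal $\Gamma$, the vector $\Gamma'V^{-1/2}\phi$ has squared length $\phi'V^{-1}\phi$. By \eqref{eq:cf}, its law is $\cL(I;\Gamma'R_1\Gamma,\ldots,\Gamma'R_J\Gamma)$. Apply Theorem \ref{thm:mono} to centered balls, taking $\Gamma=I$ for the first statement and the diagonalizing matrix for the second.
\end{proof}

\end{document}
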